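# THE LIMITS OF PENALIZED LEAST SQUARES IN AGNOSTIC LEARNING OF HÖLDER CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well one can compete with the best function of a class $W$, given $m$ samples from an arbitrary unknown measure on $X\times[-1,1]$. Konyagin and Temlyakov improved the error estimate for least squares by changing the hypothesis space, assuming that the regression function lies in $W$. They asked how this space should be chosen. We prove that without their assumption there may be no optimal choice at all.

Let $W$ be the Hölder ball of smoothness $\alpha$ on $[0,1]^d$ and let $r=\alpha/d$. The minimax expected excess square error has order $m^{-2r/(2-r)}$ for $r\le1/3$ and $m^{-2r/(1+2r)}$ for $r\ge1/3$. Now consider exact minimizers of the empirical error plus a penalty, where the hypothesis space and the penalty are arbitrary but do not depend on the data. Their best order is $m^{-3r/(3-r)}$ for $r\le3/8$ and $m^{-2r/(1+2r)}$ for $r\ge3/8$. Thus for $r<3/8$ every such method loses a power of $m$.

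## 1. INTRODUCTION

We work in the setting of [CS] and [KT]. Let $X\subset\mathbb R^d$ be a Borel set and let $\rho$ be an unknown Borel probability measure on $Z=X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. The data $z=((x_1,y_1),\dots,(x_m,y_m))$ are drawn from $\rho^m$. Put
$$\mathcal E(f):=\int_Z(f(x)-y)^2d\rho,\qquad \mathcal E_z(f):=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$
An estimator is a Borel map $(z,x)\mapsto f_z(x)$. Its worst excess error relative to a class $W$ is
$$R(f_z,W):=\sup_\rho\Big(\mathbf E\,\mathcal E(f_z)-\inf_{f\in W}\mathcal E(f)\Big).$$
The supremum is over all $\rho$, and neither $f_\rho$ nor $f_z$ has to lie in $W$. Let $R_m(W)$ be the infimum of $R(f_z,W)$ over all estimators.

We call $f_z$ a *penalized least squares estimator* if there are a set $\mathcal H$ of functions on $X$ and a map $\Omega:\mathcal H\to\mathbb R$ such that
$$f_z\in\arg\min_{h\in\mathcal H}\big(\mathcal E_z(h)+\Omega(h)\big)\qquad\text{for all } z\in Z^m. \tag{1.1}$$
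The pair $(\mathcal H,\Omega)$ may depend on $W$ and $m$, but not on $z$. No convexity, continuity or boundedness is assumed, and ties may be broken in any way. The definition includes sieves, kernel ridge regression, model selection with deterministic penalties, and global minimizers over neural networks with a fixed weight penalty. Let $R_m^{LS}(W)$ be the infimum of $R(f_z,W)$ over all these estimators.

The known results are stated in terms of entropy numbers in the uniform norm:
$$\epsilon_n(W)\le Dn^{-r},\quad n=1,2,\dots,\qquad \|f\|_\infty\le D,\quad f\in W. \tag{1.2}$$

**Theorem 1.1 [KT].** *Let $W$ satisfy (1.2) with $r<1/2$. At any fixed confidence level, least squares over $W$ has excess error $O(m^{-r})$. If $f_\rho\in W$, least squares over a suitable finite net of $W$ has excess error $O(m^{-2r/(1+2r)})$.*

The second statement led Konyagin and Temlyakov to ask how to choose $\mathcal H$ for a given $W$ so that the error is nearly optimal. We take up this question in their other setting, where nothing is assumed about $f_\rho$. There, Proposition 2.2 of [KT] shows that estimators with values in $W$ cannot in general improve on $m^{-r}$. For unrestricted estimators the closest result is the following one of Rakhlin, Sridharan and Tsybakov.

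**Theorem 1.2 [RST].** *Under (1.2), $R_m(W)=O(m^{-2r/(1+2r)})$ for $r>1/2$ and $R_m(W)=O(m^{-r})$ for $r<1/2$. For $X=\mathbb N$, $W=\{f:|f(i)|\le i^{-r}\}$ and $r\le1/2$, one has $R_m(W)\ge cm^{-r/(1-r)}$.*

We find the orders of both $R_m$ and $R^{LS}_m$ for classes with the following two properties, in which $r>0$ and $D\ge1$.

**(A)** For every $N$ there are distinct points $x^0,\dots,x^N\in X$ such that, for every choice of signs $s_1,\dots,s_N$, some $f\in W$ satisfies $s_jf(x^j)\ge N^{-r}/D$ for $1\le j\le N$ and $|f(x^j)|\le DN^{-r}$ for $0\le j\le N$.

**(B)** There are systems $\Phi_k$, $k\ge0$, of at most $D2^k$ Borel functions with $\sum_{\varphi\in\Phi_k}|\varphi|\le1$, such that every $f\in W$ has a representation
$$f=\sum_{k\ge0}\sum_{\varphi\in\Phi_k}c_\varphi\varphi,\qquad |c_\varphi|\le D2^{-kr}\quad(\varphi\in\Phi_k).$$

The class in Theorem 1.2 has both properties. So does the class $\{f:|f(i)|=i^{-r}/2\}$, the infinite version of the example in [KT, Proposition 2.2].

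The Hölder ball of any smoothness $\alpha>0$ on $[0,1]^d$ has both properties with $r=\alpha/d$. For (A), use disjoint bumps. For (B), halve the coordinates cyclically to obtain nested partitions into $2^k$ boxes. Then expand the differences of successive piecewise Taylor polynomials in rescaled monomials on each box.

**Theorem 1.3.** *Let $W$ satisfy (A) and (B). Then for $m\ge m_0(D,r)$*
$$R_m(W)\asymp\begin{cases}m^{-2r/(2-r)},& r\le1/3,\\ m^{-2r/(1+2r)},& r\ge1/3.\end{cases}$$

Our main result is the next theorem.

**Theorem 1.4.** *Let $W$ satisfy (A) and (B). Then for $m\ge m_0(D,r)$*
$$R^{LS}_m(W)\asymp\begin{cases}m^{-3r/(3-r)},& r\le3/8,\\ m^{-2r/(1+2r)},& r\ge3/8.\end{cases}$$
*The upper estimate is attained with a convex $\mathcal H$ and a convex $\Omega$.*

In both theorems the upper estimates use only (B) and the lower estimates use only (A).

**Corollary 1.1.** *For a Hölder ball, penalized least squares attains the minimax order if and only if $\alpha\ge3d/8$. For the Lipschitz ball in dimension $d\ge3$,*
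$$R_m(W)\asymp m^{-2/(2d-1)},\qquad R_m^{LS}(W)\asymp m^{-3/(3d-1)}.$$

It is well known that least squares over a *given* class can be suboptimal ([BM], [KRG], [VZ]). The same holds for penalized selection from a given dictionary ([JRT], [L]). Those results leave open the possibility of repairing the method by changing the class. Theorem 1.4 covers all such changes at once. Limitations of fixed regularizers in multiclass classification, which have a different cause, are studied in [ADDST].

Let us explain the mechanism. To improve on $m^{-r}$, an estimator should move slightly towards the labels seen at points of very small mass. The optimal estimator scales this correction according to how often a point was seen. A least squares rule that takes small values sees the sum of the labels at a point, but is almost blind to their number. We mix in heavier points with skewed labels, whose small sums suggest the wrong sign of the mean. They cancel the information carried by the light points.

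The hard measures have finitely supported marginals and skewed real labels. Theorem 1.4 gives no lower estimate if one restricts to marginals with a density, or if the penalty is tuned from the data.

Section 2 contains the upper estimates, and Sections 3 and 4 the lower estimates. The letters $C,c$ denote positive constants depending at most on $D$ and $r$, as do the constants in $\asymp$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\rho_X)$, and a subscript $z$ marks their empirical versions. We assume throughout that $m$ is large.

## 2. ESTIMATING $R_m(W)$ AND $R_m^{LS}(W)$ FROM ABOVE

Assume (B). We take $\gamma=1$ for Theorem 1.3 and $\gamma=2/3$ for Theorem 1.4. Define
$$\delta:=m^{-r/(2-\gamma r)}\ \text{ if } r\le\tfrac1{2+\gamma},\qquad \delta:=m^{-r/(1+2r)}\ \text{ otherwise}.$$
In both cases we must prove the bound $C\delta^2$. Note that $\delta^{-1/r}\le m\delta^2$ and $\delta^{-2/r}\le m\delta^{-\gamma}$.

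Put $t_k:=D2^{-kr}$ and $u_k:=t_k/\delta$. Let $k_0$ be the least $k$ with $u_k\le c_1$, where the small constant $c_1\le1$ is chosen below. Let $k_1$ be the least $k$ with $u_k\le\delta$. Then
$$2^k/m\le C\delta^2u_k^{-2-\gamma},\qquad k_0\le k\le k_1. \tag{2.1}$$
Indeed, the inequality $(\delta u)^{-1/r}/m\le\delta^2u^{-2-\gamma}$ holds at $u=1$ and at $u=\delta$, and hence in between.

From now on $\sum_k$ runs over $k_0<k\le k_1$ and $\sum_\varphi$ runs over $\Phi_k$. Set
$$\theta_k:=c_2\big(u_k^{1/4}+(\delta/u_k)^{1/4}\big),$$
with $c_2=c_2(r)$ such that $\sum_k\theta_k\le1$.

Let $B$ be the set of all sums as in (B) that involve only the levels $k\le k_0$. This set is convex, compact and uniformly bounded. It lies in a space of dimension at most $n_B:=2D2^{k_0}\le Cm\delta^2$. Let $g^*$ minimize $\mathcal E$ over $B$, and put
$$\Delta(g):=\mathcal E(g)-\mathcal E(g^*),\qquad \Delta_z(g):=\mathcal E_z(g)-\mathcal E_z(g^*).$$
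By convexity, $\Delta(g)\ge\|g-g^*\|^2$ on $B$. The first lemma is standard.

**Lemma 2.1.** *There is a random variable $\zeta\ge0$ with $\mathbf E\zeta\le C\delta^2$ such that for all $g\in B$*
$$\Delta(g)\le2\Delta_z(g)+\zeta,\qquad \|g-g^*\|_z^2\le2\Delta(g)+\zeta .$$

*Proof.* Consider the functions $(g-y)^2-(g^*-y)^2$ and $(g-g^*)^2$ for $g\in B$ with $\|g-g^*\|\le t$. They are bounded by $C$ and have variance at most $Ct^2$. By contraction and the Cauchy–Schwarz inequality, their Rademacher average is at most $Ct\sqrt{n_B/m}$.

By Talagrand's inequality (see [BBM, Theorem 2.1]), with probability at least $1-2e^{-s}$ their empirical means all differ from their expectations by at most
$$C\big(t\sqrt{(n_B+s)/m}+s/m\big).$$
Apply this with $t=2^j\sqrt{(n_B+s)/m}$ and with $s+j+2$ in place of $s$, for $j=0,1,\dots$. With probability at least $1-e^{-s}$, both deviations are then at most $\frac12\|g-g^*\|^2+C(n_B+s)/m$ for every $g\in B$. Integration over $s$ proves the lemma. ∎

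**Lemma 2.2.** *For every $g\in B$*
$$\inf_{f\in W}\mathcal E(f)\ge\mathcal E(g^*)-\Delta(g)-2\sum_kt_k\sum_\varphi|\langle f_\rho-g,\varphi\rangle|-C\delta^2 .$$

*Proof.* Write $f=g'+u$, where $g'\in B$ and $u$ collects the levels above $k_0$. Then $\|u\|_\infty\le C\delta$. Since $\Delta(g')\ge\|g'-g^*\|^2$,
$$\begin{aligned}\mathcal E(f)-\mathcal E(g^*)&\ge\|g'-g^*+u\|^2-2\langle f_\rho-g^*,u\rangle\\&\ge-2\langle f_\rho-g,u\rangle-\Delta(g)-\|u\|^2 .\end{aligned}$$
The levels above $k_1$ contribute at most $C\delta^2$ to the last inner product. ∎

**Proof of the upper estimate in Theorem 1.3.** Split the data into three parts of size $n=\lfloor m/3\rfloor$. Let $\hat g$ minimize the empirical error of the first part over $B$. Lemma 2.1, applied to that part, gives $\mathbf E\Delta(\hat g)\le C\delta^2$. We condition on $\hat g$.

From the second part compute $N_\varphi:=\sum_i|\varphi(x_i)|$. Its mean is $\lambda_\varphi:=n\int|\varphi|d\rho_X$, and $\sum_\varphi\lambda_\varphi\le n$. From the third part compute $S_\varphi:=\sum_i(y_i-\hat g(x_i))\varphi(x_i)$. Its mean is $M_\varphi:=n\langle f_\rho-\hat g,\varphi\rangle$, and its variance is at most $C\lambda_\varphi$. Define
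$$\kappa(t):=\min\Big(\frac1{1+t},\frac\delta{\sqrt{1+t}}\Big),\qquad v_k:=c_0\sum_\varphi\kappa(N_\varphi)S_\varphi\varphi,\qquad f_z:=\hat g+\sum_k\theta_kv_k .$$

The function $\kappa(t)$ decreases, while $(1+t)\kappa(t)$ does not decrease. Markov's inequality and the Chernoff bound $\mathrm{Prob}\{N_\varphi\le\lambda_\varphi/2\}\le e^{-\lambda_\varphi/8}$ therefore give
$$\mathbf E\kappa(N_\varphi)\ge\kappa(\lambda_\varphi)/4,\qquad \mathbf E\kappa(N_\varphi)^2\le C\kappa(\lambda_\varphi)^2 .$$
We also have $v_k^2\le c_0^2\sum_\varphi\kappa(N_\varphi)^2S_\varphi^2|\varphi|$, as well as $\lambda\kappa(\lambda)\le1$ and $\lambda\kappa(\lambda)^2\le\delta^2$. For a small constant $c_0$ it follows that
$$\begin{aligned}n\,\mathbf E\big(\mathcal E(\hat g)-\mathcal E(\hat g+v_k)\big)&\ge\sum_\varphi\Big(\frac{c_0}2\kappa(\lambda_\varphi)M_\varphi^2-Cc_0^2\lambda_\varphi\kappa(\lambda_\varphi)^2(M_\varphi^2+\lambda_\varphi)\Big)\\&\ge\frac{c_0}4\sum_\varphi\kappa(\lambda_\varphi)M_\varphi^2-Cn\delta^2 .\end{aligned}$$

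Now use the convexity of $\mathcal E$, Lemma 2.2 with $g=\hat g$, and the inequality $2t|M|-bM^2\le t^2/b$. The expected excess error is at most
$$C\delta^2+C\sum_k\frac{t_k^2}{\theta_km}\sum_\varphi\frac1{\kappa(\lambda_\varphi)}\le C\delta^2+C\sum_k\frac{t_k^2}{\theta_k}\Big(1+\frac{2^k/m+\sqrt{2^k/m}}\delta\Big).$$
By (2.1) with $\gamma=1$, the $k$th term is at most $C\delta^2(u_k^{1/2}+\delta/u_k)/\theta_k$. These terms sum to at most $C\delta^2$. ∎

For Theorem 1.4 we need the following lemma. Its last term is the price of skewness.

**Lemma 2.3.** *Let $\chi(s):=\sqrt{L^2+s^2}$. Let $\xi$ be a sum of independent centered variables bounded by $C_0$, and let $\sigma^2$ be its variance. There are $L_0,\tau_0,C_1>0$, depending only on $C_0$, such that for $L\ge L_0$, $0\le\tau\le\tau_0$ and all $M\in\mathbb R$*
$$\tau|M|-\mathbf E\big(\chi(\xi+M)-\chi(\xi)\big)\le C_1\big(\tau^2(L+\sigma)+\sigma^2/L^3\big).$$

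*Proof.* Let $G$ be a centered Gaussian variable of variance $\sigma^2$, and let $\ell:=\max(L,\sigma)$. The function $F(M):=\mathbf E(\chi(G+M)-\chi(G))$ is even and convex. Since $\chi''\ge1/(3L)$ on $[-L,L]$, we have $F''\ge c/\ell$ on $[-\ell/2,\ell/2]$. Hence $F(M)\ge c\min(M^2/\ell,|M|)$.

The function $s\mapsto\chi(s+M)-\chi(s)$ has third derivative bounded by $C|M|/L^3$. It is also monotone, with variation $2|M|$. By Lindeberg's replacement argument and by the Berry–Esseen theorem, respectively, replacing $\xi$ by $G$ changes its expectation by at most $\beta|M|$, where
$$\beta:=C\min(\sigma^2/L^3,1/\sigma)\le C/L .$$
When $\tau+\beta$ is small, $(\tau+\beta)|M|-F(M)\le C(\tau+\beta)^2\ell$. Finally, $\beta^2\ell\le C\sigma^2/L^3$. ∎

**Proof of the upper estimate in Theorem 1.4.** Put $L:=\delta^{-1/3}$ and $\delta_k:=\theta_k\delta$. Let $\mathcal H$ consist of the functions $g+v$, where $g\in B$ and $v=\sum_k\sum_\varphi v_\varphi\varphi$ with $|v_\varphi|\le\delta_k$. Thus $\|v\|_\infty\le\delta$. Let $\Omega(h)$ be the minimum, over the representations $h=g+v$, of
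$$\omega(v):=-\frac{2L}m\sum_k\sum_\varphi\sqrt{\delta_k^2-v_\varphi^2}.$$
Both $\mathcal H$ and $\Omega$ are convex. By compactness, a measurable minimizer $f_z=\hat g+\hat v$ exists.

Write $[s,v]:=\frac2m\sum_k\sum_\varphi s_\varphi v_\varphi$. Then
$$\Psi(s):=\max_v\big([s,v]-\omega(v)\big)=\frac2m\sum_k\delta_k\sum_\varphi\chi(s_\varphi).$$
Let $S_\varphi:=\sum_{i=1}^m(y_i-g^*(x_i))\varphi(x_i)$, with mean $M_\varphi$ and variance $\sigma_\varphi^2$. At each level $\sum_\varphi\sigma_\varphi^2\le Cm$. We have the identity
$$\mathcal E_z(g+v)-\mathcal E_z(g^*)=\Delta_z(g)-[S,v]+2\langle g-g^*,v\rangle_z+\|v\|_z^2 . \tag{2.2}$$

Put $p:=\Psi(S)-[S,\hat v]+\omega(\hat v)\ge0$. Compare $f_z$ with $g^*+v$, where $v$ attains $\Psi(S)$. By (2.2),
$$\Delta_z(\hat g)+p\le2\delta\|\hat g-g^*\|_z+\delta^2 .$$
Lemma 2.1 then gives $\Delta(\hat g)/4+p\le\zeta+9\delta^2$.

By the definition of $\Psi$, we have $-[M,\hat v]\le\Psi(S-M)-\Psi(S)+p$. The population version of (2.2) now yields
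$$\mathbf E\,\mathcal E(f_z)-\mathcal E(g^*)\le C\delta^2-\mathbf E\big(\Psi(S)-\Psi(S-M)\big).$$

We combine this with Lemma 2.2 for $g=g^*$, and apply Lemma 2.3 with $\xi=S_\varphi-M_\varphi$ and $\tau=t_k/\delta_k$. Since $\tau\le c_1^{3/4}/c_2$, we can choose $c_1$ so that $\tau\le\tau_0$. The expected excess error is at most
$$C\delta^2+C\sum_k\Big(\frac{t_k^2}{\delta_k}\Big(\frac{L2^k}m+\sqrt{\frac{2^k}m}\Big)+\frac{\delta_k}{L^3}\Big).$$
By (2.1) with $\gamma=2/3$, the $k$th term is at most
$$C\delta^2\Big(\frac{(\delta/u_k)^{2/3}+u_k^{2/3}}{\theta_k}+\theta_k\Big).$$
These terms sum to at most $C\delta^2$. ∎

## 3. ESTIMATING $R_m(W)$ FROM BELOW

Assume (A). We first reduce both lower estimates to a problem at a single point.

A *type* is a pair $(\lambda,Q)$, where $\lambda>0$ and $Q$ is a law on $[-1,1]$. The mean of $Q$ is denoted by $\mu$. A type generates a Poisson$(\lambda)$ number $n$ of independent labels with law $Q$. Their sum is denoted by $S$.

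A *rule* is a pair $(v,w)$ of real, possibly randomized, functions of the list of labels, with $v=w=0$ when $n>m/4$. It is a *least squares rule* if there is a fixed set of triples $(v,w,b)\in\mathbb R^3$ such that, for every list with $n\le m/4$, the output comes from a triple maximizing
$$2Sv-n(v^2-w^2)-b. \tag{3.1}$$
The *gain* of a rule under a finite measure $\Pi$ on types is
$$\int\mathbf E_{\lambda,Q}\Big(2\mu v-v^2-\frac n\lambda w^2\Big)d\Pi .$$
The variable $w$ will be the value of the estimator at an auxiliary point that keeps the sample size equal to $m$.

**Lemma 3.1.** *Let $\Pi$ be a probability measure on types with $\lambda\ge\lambda_*>0$ and $|\mu|\le\mu_*$. Put*
$$\Lambda:=\int(1+\lambda)d\Pi,\qquad N:=\lceil m/(8\lambda_*)\rceil,\qquad t:=N^{-r}.$$
*If every rule has gain at most $G\ge0$, then every estimator satisfies*
$$24\max(R(f_z,W),0)\ge\frac{2t}D\Big(\int|\mu|d\Pi-\frac{12\mu_*\Lambda}m\Big)-24D^2t^2-G-\frac{12\mu_*^2\Lambda}m . \tag{3.2}$$
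*If the bound $G$ holds for least squares rules, then (3.2) holds for penalized least squares estimators.*

*Proof.* Take the points $x^0,\dots,x^N$ from (A). Independently for $j=1,\dots,N$, give $x^j$ a type drawn from the measure $\frac m{8N\lambda}d\Pi$. This measure has mass at most one. With the remaining probability put $\lambda_j=\mu_j=0$.

Generate the counts $n_j$ and the labels, and let $K:=\sum_{j\ge1}n_j$. Then $\mathbf EK=m/8$, and $K$ has variance at most $m\Lambda/8$.

On the event $\mathcal A:=\{K\le m\}$, add $n_0:=m-K$ copies of $(x^0,0)$ and order the observations at random. This gives $z\in Z^m$. Next draw $\lambda_0$ with density $e^{-\lambda_0}\lambda_0^{n_0}/n_0!$, and put $T:=\sum_{j\ge0}\lambda_j$.

Given $\mathcal A$, the types and $\lambda_0$, the law of the counts is proportional to $\prod_{j\ge0}\lambda_j^{n_j}/n_j!$ on $\{\sum_{j\ge0}n_j=m\}$. It is therefore multinomial. So $z$ has conditional law $\rho^m$, where $\rho_X(\{x^j\})=\lambda_j/T$ and the label laws are the prescribed ones. Since $\mathbf E1_{\mathcal A}T\le3m$,
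$$\mathbf E\,1_{\mathcal A}T\Big(\mathcal E(f_z)-\inf_W\mathcal E\Big)\le3m\max(R(f_z,W),0). \tag{3.3}$$

Let $\mathcal A_j:=\{K-n_j\le m/4,\ n_j\le m/4\}\subset\mathcal A$. Given the type of $x^j$, its complement has probability at most $(8\Lambda+4\lambda_j)/m$, by the Chebyshev and Markov inequalities. Using (A) with the signs of the $\mu_j$, we obtain
$$\mathbf E\,1_{\mathcal A}T\Big(\mathcal E(0)-\inf_W\mathcal E\Big)\ge\frac m8\cdot\frac{2t}D\Big(\int|\mu|d\Pi-\frac{12\mu_*\Lambda}m\Big)-3mD^2t^2 . \tag{3.4}$$

Put $v_j:=f_z(x^j)$ and $w:=f_z(x^0)$. Then
$$T\big(\mathcal E(0)-\mathcal E(f_z)\big)=\sum_{j\ge1}\lambda_j(2\mu_jv_j-v_j^2)-\lambda_0w^2 .$$
Given the types and the data, the mean of $\lambda_0$ is $n_0+1$. This is at least $\sum_{j\ge1}n_j1_{\mathcal A_j}$, because each $\mathcal A_j$ implies $K\le m/2$. Outside $\mathcal A_j$ we use $2\mu_jv_j-v_j^2\le\mu_*^2$. Thus
$$\mathbf E\,1_{\mathcal A}T\big(\mathcal E(0)-\mathcal E(f_z)\big)\le\sum_{j\ge1}\mathbf E\,1_{\mathcal A_j}\big(\lambda_j(2\mu_jv_j-v_j^2)-n_jw^2\big)+\frac m8\cdot\frac{12\mu_*^2\Lambda}m . \tag{3.5}$$

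Fix $j$ and condition on the data at the points $x^i$, $i\ne0,j$, with $K-n_j\le m/4$. These data are independent of the type and the labels of $x^j$. The pair $(v_j,w)1_{\{n_j\le m/4\}}$ is now a rule. So the $j$th term in (3.5) is at most $mG/(8N)$, and (3.2) follows from (3.3)–(3.5).

If $f_z$ satisfies (1.1), this rule is a least squares rule. Its triples are $(h(x^j),h(x^0),b(h))$, $h\in\mathcal H$. Here $b(h)$ is the sum of $m\Omega(h)$, of $(m-(K-n_j))h(x^0)^2$, and of the squared residuals of $h$ on the data on which we conditioned. ∎

We also need a comparison inequality. Let $\mathbf E,\mathbf E'$ correspond to the types $(\lambda,Q),(\lambda,Q')$, and let $H^2:=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. The squared Hellinger distance between the two laws of the list of labels is at most $\lambda H^2$. By the Cauchy–Schwarz inequality,
$$|\mathbf Ev-\mathbf E'v|^2\le2\lambda H^2(\mathbf Ev^2+\mathbf E'v^2).$$
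Hence, for every real $\mu$,
$$2\mu(\mathbf Ev-\mathbf E'v)\le\tfrac12(\mathbf Ev^2+\mathbf E'v^2)+4\mu^2\lambda H^2 . \tag{3.6}$$

**Proof of the lower estimate in Theorem 1.3.** First let $\lambda=\lambda_*=c_3m^{2r/(1+2r)}$. Let the labels be $\pm1$, with mean $\pm48D^3t$ and the two signs of the mean equally likely. By (3.6) we can take $G=C\lambda t^4$. For small $c_3$ this is at most $t^2$. Then (3.2) gives $R_m(W)\ge ct^2\ge cm^{-2r/(1+2r)}$ for all $r$.

Now let $r\le1/3$ and $0<a<1$. Under $\Pi$, with probability $1/2$ take $\lambda=1$ and symmetric labels $\pm1$. With probability $1/4$ each, take $\lambda=a$ and the constant label $1$ or $-1$. Light points with constant labels are also the basis of [KT, Proposition 2.2].

The contribution of $n=0$ to the gain is nonpositive by symmetry. The contribution of $n\ge2$ is at most $a^2$. A single label $y$ contributes at most
$$\sup_v\big(\tfrac12ae^{-a}yv-\tfrac14e^{-1}v^2\big)\le Ca^2 .$$
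Thus $G=Ca^2$, while $t\asymp(a/m)^r$. Taking $a=c_4m^{-r/(2-r)}$ with small $c_4$ in (3.2) gives $R_m(W)\ge cm^{-2r/(2-r)}$. ∎

## 4. ESTIMATING $R_m^{LS}(W)$ FROM BELOW

For least squares rules, the gain $a^2$ in the last proof can be reduced to $a^3$. The constants in this section are absolute, except in the final proof.

**Proposition 4.1.** *For all sufficiently small $a>0$ and all $m\ge4a^{-2}$ there is a probability measure $\Pi$ on types with*
$$\lambda\ge ca,\qquad\int|\mu|d\Pi\ge c,\qquad\int(1+\lambda)d\Pi\le C/a,$$
*under which every least squares rule has gain at most $Ca^3$.*

The cancellation comes from a skewed random walk. Let $p_n$ be the law of the sum of $n$ independent steps, equal to $-1$ with probability $2/3$ and to $2$ with probability $1/3$. Put $q:=1/(1+a)$. For $k,n\ge1$ define
$$A(k,n):=\frac{q^n}n\big(p_n(k)+p_n(-k)\big),\qquad M_j(k):=\sum_nn^jA(k,n).$$

**Lemma 4.1.** *For small $a$ there are $0<\tau<u<1$, with $1-u\asymp\sqrt a$ and $u-\tau\le Ca$, such that for all $k\ge1$*
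$$M_0(k)\ge u^k/k,\qquad M_1(k)\asymp a^{-1/2}u^k,\qquad M_2(k)\le C(ka^{-1}+a^{-3/2})u^k, \tag{4.1}$$
$$\sum_n\frac{q^n-(12/17)^n}n\big(p_n(k)-p_n(-k)\big)\le\frac{u^k-\tau^k}k-\frac{2^{-k}}{65}. \tag{4.2}$$

*Proof.* We use the classical Wiener–Hopf factorization (see [F]), which is explicit here. For any $0<q<1$, the polynomial $\xi^3-3\xi/q+2$ has roots $\tau\in(0,1)$, $1/u>1$ and $-1/\beta<-2$. Their product is $-2$, so $\tau=2\beta u<u$. On $|\xi|=1$,
$$1-q\frac{2\xi^{-1}+\xi^2}3=\mathrm{const}\cdot(1-\tau/\xi)(1-u\xi)(1+\beta\xi).$$
Taking logarithms and comparing coefficients gives
$$\sum_n\frac{q^n}np_n(k)=\frac{u^k+(-\beta)^k}k,\qquad\sum_n\frac{q^n}np_n(-k)=\frac{\tau^k}k . \tag{4.3}$$

For $q=1/(1+a)$ the equation for the roots is $(\xi-1)^2(\xi+2)=3a\xi$. Near $a=0$, therefore, $u$ and $\tau$ are analytic in $\sqrt a$, and both equal $1-\sqrt a+O(a)$. The number $\beta=1/2+O(a)$ is analytic in $a$. In particular $\beta<\tau$, so
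$$M_0(k)=\big(u^k+\tau^k+(-\beta)^k\big)/k\ge u^k/k .$$
We obtain $M_1$ and $M_2$ by applying $q\,d/dq=-(1+a)\,d/da$ once and twice. Under this operator the first derivatives of $u,\tau$ are positive and of order $a^{-1/2}$, and their second derivatives are $O(a^{-3/2})$. The derivatives of $\beta$ are bounded. This proves (4.1).

For $q=12/17$ the polynomial is $(\xi-\frac12)(\xi^2+\frac12\xi-4)$. The corresponding numbers are
$$\tau_1=\frac12,\qquad u_1=\frac{\sqrt{65}+1}{16},\qquad\beta_1=\frac{\sqrt{65}-1}{16}.$$
For small $a$ we have $\beta_1\le\beta\le1/2$. By (4.3), the left side of (4.2), multiplied by $k$, is at most
$$u^k-\tau^k-\big(u_1^k+\beta_1^k-2^{1-k}\big).$$
By convexity,
$$u_1^k+\beta_1^k-2^{1-k}\ge2^{1-k}\big((\sqrt{65}/8)^k-1\big)\ge k2^{1-k}(\sqrt{65}/8-1)\ge k2^{-k}/65 .\qquad∎$$

**Proof of Proposition 4.1.**

*Step 1. The measure.* Let $\psi$ be the tent-shaped probability density on $I:=[1/8,1/4]$, vanishing at the endpoints. Let $Q_{\theta,\mu}$ be the law on $\{-\theta,2\theta\}$ with mean $\mu$. A small absolute constant $\varepsilon\in(0,1]$ is chosen at the end. The constants $C,c$ below do not depend on it.

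Define three measures on types. In each of them $\theta\in I$, and in the last two $\lambda\ge a$.

- $\Pi_1$ has $\lambda=\lambda_*:=\varepsilon a/200$, the constant label $\theta$, and weight $\psi(\theta)\theta^{-1}d\theta$.
- $\Pi_2$ has $Q=Q_{\theta,\mu}$ with $\mu=\varepsilon a(a\lambda)^{-1/8}\psi(\theta)$, and weight $(e^{-a\lambda}-e^{-5\lambda/12})(a\lambda)^{1/8}\lambda^{-1}d\lambda\,d\theta$.
- $\Pi_3$ has $Q=Q_{\theta,0}$ and weight $e^{-a\lambda/2}\big((a\lambda)^{1/8}+(a\lambda)^2\big)\lambda^{-1}d\lambda\,d\theta$.

Add to each $\Pi_i$ its mirror image under $y\mapsto-y$, keeping the notation. Note that $|\mu|\le Ca^{3/4}$ on $\Pi_2$. The measure $\Pi^\circ:=\Pi_1+\Pi_2+\Pi_3$ has total mass of order one. It satisfies $\int|\mu|d\Pi^\circ\ge2$ and $\int\lambda\,d\Pi^\circ\le C/a$.

We obtain $\Pi$ by normalizing $\Pi^\circ$ and translating the law $Q$ by an independent $\eta$, uniform on $[0,a^3]$. This measure has the three listed properties.

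The translation serves only to remove ties. For a least squares rule and $1\le n\le m/4$, let $V_n(s)$ be the maximum of (3.1) with $S=s$. This function is finite and convex on $[-n,n]$.

Fix $\eta$. For $n\le m/4$, regard $(v-\eta,w)$ as a function of the untranslated labels, and extend it by zero for larger $n$. It is again a least squares rule for labels in $[-3/4,3/4]$, with value functions $V_n(s+n\eta)-2s\eta-n\eta^2$. For all but countably many $\eta$, these functions are differentiable at $0$. Moreover,
$$2(\mu+\eta)v-v^2=2\mu(v-\eta)-(v-\eta)^2+O(a^3).$$
So it suffices to bound the gain under $\Pi^\circ$ of a rule whose functions $V_n$ are finite on $[-3n/4,3n/4]$ and differentiable at $0$. We may assume that this gain is not $-\infty$.

*Step 2. Linearization.* For a type in $\Pi_2$, let $\mathbf E^0$ refer to the same type with $\mu$ replaced by $0$. This replacement carries $\Pi_2$ to a measure dominated by $\Pi_3$. In (3.6) we have $H^2\le C\mu^2$, and
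$$\int\lambda\mu^4d\Pi_2\le Ca^4\int_0^\infty(a\lambda)^{-3/8}e^{-a\lambda}d\lambda\le Ca^3 .$$
Hence the gain is at most
$$2J-\tfrac12F+Ca^3, \tag{4.4}$$
where
$$J:=\int\mu\,\mathbf Ev\,d\Pi_1+\int\mu\,\mathbf E^0v\,d\Pi_2,\qquad F:=\int\mathbf E\Big(v^2+\frac n\lambda w^2\Big)d\Pi_3 .$$
We will show that $J\le C\varepsilon F+Ca^3$.

*Step 3. The rule depends weakly on the count.* Put $v_n:=V_n'/2$ for $1\le n\le m/4$, and $v_n:=0$ for $n>m/4$. The function $v_n$ is nondecreasing, and $v=v_n(S)$ wherever the derivative exists. In all the expectations defining $J$ and $F$, the sum $S$ is an integer multiple of $\theta$.

For $A(k,n)>0$ define
$$\Gamma(k,n):=\int_I\big(v_n(\theta k)-v_n(-\theta k)\big)\psi(\theta)d\theta\ge0 .$$
Choose between $Q_{\theta,0}$ and its mirror image with equal probabilities, and draw $n$ labels from the chosen law. Let $e_\theta(\pm k,n)$ be the conditional mean of $v^2+w^2$ given $S=\pm\theta k$. Put
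$$e(k,n):=\int_I\big(e_\theta(k,n)+e_\theta(-k,n)\big)d\theta .$$
Clearly $\Gamma\le C\sqrt e$. We claim that, when $A(k,n)$ and $A(k,n')$ are positive,
$$|\Gamma(k,n)-\Gamma(k,n')|\le C\frac{n+n'}k\big(e(k,n)+e(k,n')\big)+C1_{\{\max(n,n')>m/4\}} . \tag{4.5}$$

Suppose that $n,n'\le m/4$. Integration by parts gives
$$\Gamma(k,n)=-\frac1{2k}\int_I\big(V_n(\theta k)+V_n(-\theta k)\big)\psi'(\theta)d\theta .$$
Every triple that is optimal for $(s,n)$ is admissible for $(s,n')$. For such a triple,
$$V_n(s)-V_{n'}(s)\le|n-n'|(v^2+w^2).$$
Averaging this inequality, and the one with $n$ and $n'$ interchanged, gives (4.5).

If $n'>m/4$, then $\Gamma(k,n')=0$. In this case (4.5) follows from $\sqrt e\le n'e/k+k/n'$ and $k\le2n'$. The case $n>m/4$ is symmetric.

Put $F_j(k):=\sum_nn^jA(k,n)e(k,n)$. In the integral defining $F$, keep only $\lambda\in[n/4,n]$ for the count $n$. On this interval $n/\lambda\ge1$ and $e^{-a\lambda/2}\ge q^n$. Also $\int_{n/4}^ne^{-\lambda}\lambda^nd\lambda/n!\ge c$. Since $(an)^{1/8}+(an)^2\ge c(a^{1/8}+an+a^2n^2)$, we obtain
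$$F\ge c\sum_{k\ge1}\big(a^{1/8}F_0(k)+aF_1(k)+a^2F_2(k)\big). \tag{4.6}$$

*Step 4. The cancellation.* When $n=0$, the rule has no information about the type. When $n\ge1$ and $S=0$, the value $v$ depends only on $n$. By mirror symmetry, neither case contributes to $J$. Therefore
$$J=\sum_{k,n\ge1}\sigma(k,n)\Gamma(k,n),$$
where
$$\sigma(k,n):=1_{\{k=n\}}e^{-\lambda_*}\frac{\lambda_*^k}{k!}+\varepsilon a\,\kappa_n\big(p_n(k)-p_n(-k)\big),$$
$$\kappa_n:=\int_a^\infty(e^{-a\lambda}-e^{-5\lambda/12})e^{-\lambda}\frac{\lambda^{n-1}}{n!}d\lambda=\frac{q^n-(12/17)^n}n-r_n,\qquad0\le r_n\le a^{n+1}.$$
We have $\lambda_*^k\le\varepsilon a\,200^{-k}$ and $p_k(-k)=(2/3)^k$. Hence
$$|\sigma(k,n)|\le2\varepsilon aA(k,n). \tag{4.7}$$
By (4.6) and (4.7), the series for $J$ converges absolutely.

Note that $p_n(-k)=0$ for $n<k$. For small $a$,
$$200^{-k}+\sum_{n\ge k}a^{n+1}\le2^{-k}/65 .$$
Thus (4.2) gives the key inequality
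$$\sum_n\sigma(k,n)\le s_k:=\varepsilon a\frac{u^k-\tau^k}k . \tag{4.8}$$

*Step 5. Summation.* Fix $k$ and omit it as an argument. For $j=0,1$ put
$$\Gamma_j:=\frac1{M_j}\sum_nn^jA(n)\Gamma(n),\qquad U_j:=\sum_{n>m/4}n^jA(n).$$
Since $\Gamma_0\ge0$, inequalities (4.7) and (4.8) imply
$$\sum_n\sigma(n)\Gamma(n)\le2\varepsilon a\sum_nA(n)|\Gamma(n)-\Gamma_0|+s_k|\Gamma_0-\Gamma_1|+s_k\Gamma_1 . \tag{4.9}$$
Lemma 4.1 gives $s_k\le C\varepsilon a^2u^k$ and
$$\frac{M_1}{kM_0}\le Ca^{-1/2},\qquad\frac{M_2}{kM_1}\le C\Big(a^{-1/2}+\frac1{ak}\Big),$$
$$\frac{s_k}{M_0}\le C\varepsilon a\min(1,ak),\qquad\frac{s_k}{M_1}\le C\varepsilon a^{5/2}.$$

Sum (4.5) with the weights $A(n)A(n')/M_0$. The first term on the right of (4.9) is then at most
$$C\varepsilon a\Big(\frac{F_1}k+\frac{M_1F_0}{kM_0}+U_0\Big)\le C\varepsilon\big(a^{1/2}F_0+aF_1+U_0\big).$$
Sum (4.5) with the weights $A(n)\,n'A(n')/(M_0M_1)$. The second term is then at most
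$$\frac{Cs_k}k\Big(\frac{F_1}{M_0}+\frac{M_2F_0}{M_0M_1}+\frac{F_2}{M_1}\Big)+Cs_k\Big(\frac{U_0}{M_0}+\frac{U_1}{M_1}\Big),$$
which does not exceed $C\varepsilon(a^{1/2}F_0+aF_1+a^2F_2+U_0+U_1)$.

By the Cauchy–Schwarz inequality, the third term is at most
$$Cs_k\sqrt{F_1/M_1}\le\varepsilon aF_1+\frac{Cs_k^2}{\varepsilon aM_1}\le\varepsilon aF_1+Ca^{7/2}u^k .$$

Now sum over $k$. We have $\sum_ku^k\le Ca^{-1/2}$. Since $m/4\ge a^{-2}$, we also have
$$\sum_k(U_0+U_1)\le2\sum_{n>m/4}q^n\le Ca^3 .$$
Together with (4.6), this gives $J\le C\varepsilon F+Ca^3$. Choose $\varepsilon$ so that $C\varepsilon\le1/4$. Then (4.4) is at most $Ca^3$. ∎

**Proof of the lower estimate in Theorem 1.4.** For $r\ge3/8$ it follows from Theorem 1.3. Let $r<3/8$, and take $a=c_5m^{-r/(3-r)}$. Since $r/(3-r)<1/7$, we have $a^4m\to\infty$. So Proposition 4.1 applies, and $\Lambda/m\le Ca^3$.

In Lemma 3.1 we have $t\asymp(a/m)^r$. Thus every penalized least squares estimator satisfies
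$$\max(R(f_z,W),0)\ge c(a/m)^r-Ca^3=(cc_5^r-Cc_5^3)\,m^{-3r/(3-r)} .$$
The coefficient is positive for small $c_5$. ∎
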